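# Proper Identification in the Limit of All Stochastic Languages Computed by Multiplicity Automata

Claude

*Autonomous unpublished manuscript*

**Abstract:** Denis and Esposito proved that probabilistic finite automata (PFA) are identifiable in the limit with probability one. They doubted that multiplicity automata (MA) suit this task, since no algorithm can tell whether an MA computes a probability distribution. We extend their identification theorem to all stochastic languages computed by MA with real parameters. Every hypothesis of our algorithm, on every sample, is an MA which computes a distribution. Almost surely, the hypotheses eventually have the least possible number of states and an $\ell_1$ error $O(\sqrt{\log\log n/n})$. We also determine the subclasses on which identification can be made exact. Finally, we construct a finite automaton $G$ such that the stochastic MA with support $G$ are not identifiable in the limit.

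**Topics:** grammatical inference, identification in the limit, proper learning, stochastic languages, multiplicity automata.

## 1 Introduction

A *stochastic language* is a probability distribution over words. A PFA describes one by nonnegative weights on a finite automaton, called its *support*. An MA may use weights of both signs. This gives more languages and smaller descriptions: some stochastic languages computed by three-state MA need arbitrarily large PFA, and others have no PFA at all (1).

In the stochastic version (2) of Gold's model (3), a learner receives independent words from an unknown target. Its hypotheses must belong to the class being learned, their supports must stabilize, and their distributions must converge to the target. Deterministic PFA can be identified in this way (4; 5). Denis and Esposito (6) obtained the same result for all PFA, with exact identification when the parameters are rational. They also found three obstacles to an extension to MA. Small perturbations can destroy stochasticity, stochasticity is undecidable, and no recursively enumerable set of stochastic MA represents all those with rational parameters.

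Later work gave up either the requirement on hypotheses or part of the class. The closest result is the algorithm DEES of Denis, Esposito and Habrard (1). It finds the structure of a minimal MA for the target, estimates its parameters within $O(n^{-1/3})$, and recovers them exactly when they are rational. Its estimates need not compute distributions, however, and the distributions derived from them in (1) need not be computed by MA. Spectral estimates (7; 8) can also take negative values. For observable operator models, this is known as the negative probability problem. It has been avoided by using subclasses which are nonnegative by construction (9; 10).

We show that neither concession is needed: **the class of all stochastic MA is identifiable in the limit, in the exact sense of (6)** (Section 3). This is the largest class to which the definition applies. The learner reaches the minimal number of states, and its expected $\ell_1$ error is $O(n^{-1/2})$, the order already required to estimate the bias of a coin. A variant runs in polynomial time, with a slower polynomial rate. To our knowledge, no earlier algorithm identifies this class with stochastic MA as hypotheses.

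The proof uses a perturbation which adds no state and makes stochasticity both stable and verifiable. Several ingredients are classical. The link between invariant polyhedral cones and nonnegative realizations goes back to Heller (11), and Anderson (12) obtained such cones from positivity and forgetting assumptions. Grid interpolation is standard for belief states (13). Convex sets of residual languages, and the absolute convergence of nearby series, are studied in (1).

The perturbation creates new transitions. We show in Section 4 that some freedom of this kind is indispensable: identification can be impossible when the support is known and has to be kept.

## 2 Preliminaries

### 2.1 Multiplicity automata and stochastic languages

Let $\Sigma$ be an alphabet of $m\ge1$ letters and let $\varepsilon$ be the empty word. An *MA* with $k$ states is a triple $A=(\iota,(M_x)_{x\in\Sigma},\tau)$ made of a real row vector, real $k\times k$ matrices and a real column vector. It computes $P_A(w)=\iota M_w\tau$, where $M_{x_1\cdots x_j}=M_{x_1}\cdots M_{x_j}$. Its *support* is the nondeterministic finite automaton (NFA) formed by its nonzero parameters. The support is *full* if no parameter vanishes.

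An MA is *stochastic* if $P_A$ is a stochastic language. We write $\mathrm{MA}_{\mathcal S}$ for the set of stochastic MA, $\mathrm{MA}_{\mathcal S}[\mathbb Q]$ for those with rational parameters, and $\mathcal S_{\mathrm{MA}}(\Sigma)$ for the languages computed by $\mathrm{MA}_{\mathcal S}$. A *PFA* is a nonnegative MA in which every state lies on a successful path, the initial weights sum to 1, and the terminal and outgoing weights of each state sum to 1. Every PFA is stochastic.

The *rank* $\mathrm{rk}(P)$ is the rank of the infinite matrix $(P(uv))_{u,v}$. It is the least number of states of an MA computing $P$. Any two minimal MA for $P$ differ by a change of basis, and an MA over $\mathbb Q$ can be effectively minimized (14).

Row vectors carry the maximum norm. Matrices and columns carry the induced norm, so that $\|yM\|\le\|y\|\|M\|$. For two MA with $k$ states, $d(A,A')$ is the largest of $\|\iota-\iota'\|$, $\|\tau-\tau'\|$ and the $\|M_x-M'_x\|$. Let $e$ be the column $(1,0,\dots,0)^T$. We call $A$ *normalized* if
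$$\iota e=1\qquad\text{and}\qquad \tau+\sum_xM_xe=e .$$

### 2.2 Learning stochastic languages

Let $S_n$ consist of the first $n$ words of an infinite sequence drawn independently from $P$, and let $P_n$ be its empirical distribution. We use the model of (6).

**Definition 1.** A set $\mathcal R\subseteq\mathrm{MA}_{\mathcal S}$ is *identifiable in the limit with probability one* if some algorithm has the following property. For each $P$ computed by a member of $\mathcal R$, almost surely, it maps every $S_n$ to some $A_n\in\mathcal R$, the support of $A_n$ is eventually constant, and $P_{A_n}\to P$. The identification of $P$ is *strong* if moreover $P_{A_n}=P$ for all large $n$.

For distributions we have $\|P'-P\|_1=2\sum_w(P(w)-P'(w))_+$. By dominated convergence, convergence at each word of positive probability therefore implies convergence in $\ell_1$.

An algorithm is *proper* if it maps every finite sample to a member of $\mathrm{MA}_{\mathcal S}[\mathbb Q]$.

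Let $\xi_n$ be the supremum of $|P_n(X)-P(X)|$ over all sets $X=\{w\}$ and $X=w\Sigma^*$. These sets are intervals of the dictionary order, which embeds in the real line. So $\xi_n$ is at most twice the Kolmogorov–Smirnov statistic. The Dvoretzky–Kiefer–Wolfowitz inequality (15) and the Chung–Smirnov law (16) give
$$\Pr(\xi_n>t)\le2\exp(-nt^2/2),\qquad \xi_n=O\big(\sqrt{\log\log n/n}\big)\ \text{ almost surely.}\tag{I}$$

## 3 Identifying $\mathcal S_{\mathrm{MA}}(\Sigma)$ in the limit

### 3.1 Weak identification

Let $P$ be a stochastic language. Let $U=(u_1,\dots,u_k)$ and $V=(v_1,\dots,v_k)$ be lists of words with $u_1=v_1=\varepsilon$. Put
$$y(u)=\big(P(uv_1\Sigma^*),\dots,P(uv_k\Sigma^*)\big).$$
Let $H$ be the matrix with rows $y(u_i)$, and $H_x$ the matrix with rows $y(u_ix)$. When $H$ is invertible, define a normalized MA $A[P]$ and a row vector $c[P]$ by
$$\iota=y(\varepsilon),\quad M_x=H^{-1}H_x,\quad \tau=e-\sum_xM_xe,\quad c[P]=\frac{\sum_iy(u_i)}{\sum_iy(u_i)e}.$$
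If in addition $k=\mathrm{rk}(P)$, we call $(U,V)$ a *basis* of $P$.

**Lemma 1.** *Let $P$ have finite rank $r$. Then the matrix $(P(uv\Sigma^*))_{u,v}$ has rank $r$. Given a basis of $P$, let $K$ be the cone of nonnegative combinations of the vectors $y(u)$. Then:*

1. *$\iota M_w=y(w)$ for all $w$, and $A[P]$ computes $P$;*
2. *$\iota\in K$, and every $y\in K$ satisfies $yM_x\in K$, $y\tau\ge0$ and $0\le y_j\le ye$ for all $x$ and $j$;*
3. *$c[P]$ is an interior point of $K$.*

**Proof.** For a summable function $f$ on $\Sigma^*$, let $\bar f(v)=\sum_wf(vw)$. The linear map $f\mapsto\bar f$ is injective, since $f(v)=\bar f(v)-\sum_x\bar f(vx)$. It sends the rows of $(P(uv))$ to those of $(P(uv\Sigma^*))$, so the ranks agree.

The columns indexed by $V$ therefore span all columns of the second matrix. Hence there is a matrix $M'_x$ with $y(ux)=y(u)M'_x$ for all $u$. Taking $u=u_1,\dots,u_r$ gives $M'_x=M_x$. Moreover,
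$$y(w)\tau=P(w\Sigma^*)-\sum_xP(wx\Sigma^*)=P(w).$$
This proves item 1. Item 2 holds for the generators of $K$, hence for $K$. Finally, the rows of $H$ belong to $K$ and form a basis of $\mathbb R^r$, and $c[P]$ has positive coordinates in this basis. □

**Lemma 2.** *In the same setting, $\sum_{|w|=j}\|M_w\|\to0$ as $j\to\infty$. There is a constant $C$ such that $\|P_{A'}-P\|_1\le C\,d(A',A[P])$ for every $A'$ close enough to $A[P]$.*

**Proof.** For each $i$,
$$\sum_{|w|=j}\|y(u_i)M_w\|=P(u_i\Sigma^j\Sigma^*)\to0 .$$
The $y(u_i)$ form a basis, so the first claim follows.

Fix $j\ge1$ with $\sum_{|w|=j}\|M_w\|<1/2$. This inequality persists for $A'$ in a bounded neighbourhood of $A[P]$. There, submultiplicativity gives
$$\sum_w\|M'_w\|\le2\sum_{|w|<j}\|M'_w\|\le C_0$$
for a constant $C_0$. From $M'_w-M_w=\sum_{w=uxv}M'_u(M'_x-M_x)M_v$ we get
$$\sum_w\|M'_w-M_w\|\le mC_0^2\,d(A',A[P]).$$
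The changes in $\iota$ and $\tau$ contribute $O(C_0\,d(A',A[P]))$ to the $\ell_1$ distance. □

We now give a sufficient test for stochasticity. Let $Z=\{z\in[0,1]^k:z_1=1\}$ and let $N\ge1$ be an integer. For $z\in Z$, let $\mathrm{round}(z)\subseteq Z$ be the set of points obtained by rounding each coordinate, up or down, to a multiple of $1/N$. These points are within $1/N$ of $z$, and $z$ lies in their convex hull.

```
Test(A, N), for a normalized MA A
if ι ∉ Z then reject
Y ← round(ι)
while Y contains an untreated point y do
    if yτ ≤ 0 then reject
    for each letter x do
        p ← y M_x e
        if p ≤ 0 or y M_x / p ∉ Z then reject
        Y ← Y ∪ round(y M_x / p)
    mark y as treated
accept
```

The test treats at most $(N+1)^{k-1}$ points, so it always halts.

**Lemma 3.** *If $\mathrm{Test}(A,N)$ accepts, then $P_A$ is computed by a PFA. In particular, $A$ is stochastic.*

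**Proof.** Take the final set $Y$ as set of states. By construction, there are nonnegative coefficients such that
$$\iota=\sum_{y\in Y}\iota^*(y)\,y,\qquad yM_x=\sum_{y'\in Y}M^*_x(y,y')\,y'\quad(y\in Y).$$
Put $\tau^*(y)=y\tau>0$. Multiplying these identities by $e$ gives $\sum_y\iota^*(y)=1$ and
$$\tau^*(y)+\sum_{x,y'}M^*_x(y,y')=y\Big(\tau+\sum_xM_xe\Big)=1 .$$
So $(\iota^*,M^*,\tau^*)$ is a PFA once its inaccessible states are removed. By induction on $w$, $\iota M_w=\sum_y(\iota^*M_w^*)(y)\,y$. Multiplying by $\tau$ shows that this PFA computes $P_A$. □

The target itself may fail the test for every $N$, so we perturb it. Let $A$ be normalized, let $c$ be a row with $ce=1$, and let $0<\eta\le1$. Define $A^{c,\eta}$ by the parameters
$$(1-\eta)\iota+\eta c,\qquad(1-\eta)M_x+\frac{\eta}{m+1}\,ec,\qquad(1-\eta)\tau+\frac{\eta}{m+1}\,e .$$
This MA is normalized and has as many states as $A$. Informally, at each step and with probability $\eta$, it either stops or emits a random letter and restarts from $c$.

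**Proposition 1.** *Let $P$ have finite rank, fix a basis, and put $A=A[P]$ and $c=c[P]$. There is $\kappa>0$ such that, for every $\eta\in(0,1]$, $\mathrm{Test}(A',N)$ accepts whenever $A'$ is normalized and*
$$d(A',A^{c,\eta})\le\kappa\eta,\qquad 1/N\le\kappa\eta .$$

**Proof.** By Lemma 1, $K$ contains a closed ball of some radius $\rho\in(0,1)$ around $c$. Put $\kappa=\rho/(2m+2)$ and $\beta=\eta/(m+1)$, so that $\kappa\eta=\rho\beta/2$. Since $K$ is a convex cone,
$$y+\beta c+\zeta\in K\qquad\text{whenever }y\in K\text{ and }\|\zeta\|\le\rho\beta.\tag{II}$$
Let $K_1=\{y\in K:ye=1\}$, which is a subset of $Z$. We show that $Y$ stays inside $K_1$ and that no rejection occurs.

First,
$$\iota'=\big[(1-\eta)\iota+(\eta-\beta)c\big]+\beta c+\zeta,\qquad\|\zeta\|\le\rho\beta/2 .$$
The bracket belongs to $K$. By (II), $\iota'$ and its roundings belong to $K_1$.

Now let $y\in K_1$, so that $\|y\|=1$. We have $y\tau'\ge\beta-\rho\beta/2>0$. For each letter $x$,
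$$yM'_x=(1-\eta)yM_x+\beta c+\zeta_x,\qquad\|\zeta_x\|\le\rho\beta/2 .$$
Hence $p_x=yM'_xe\ge\beta-\rho\beta/2>0$. As $y\tau'+\sum_xp_x=1$, we also have $p_x\le1$.

Let $z=yM'_x/p_x$, and let $z'$ satisfy $z'e=1$ and $\|z'-z\|\le1/N$. Then
$$p_xz'=(1-\eta)yM_x+\beta c+\big[\zeta_x+p_x(z'-z)\big],$$
and the bracket has norm at most $\rho\beta$. By (II), $z'\in K_1$. This applies to $z$ and to all its roundings. □

Thus every stochastic language of rank $r$ is a limit of $r$-state MA whose stochasticity is verifiable and survives small normalized perturbations. The cone $K$ is used only in the analysis, and the learner never needs to know it.

To make supports stationary, we use one more operation. Let $A$ be normalized, with $k$ states and $D=mk^2+2k$ parameters. Add $\lambda$ to every entry of every $M_x$ and to every entry of $\iota$ except the first. Subtract $m\lambda$ from every entry of $\tau$. The result is normalized, and each of its parameters vanishes for at most one $\lambda$. So some $\lambda\in\{j/(nD):0\le j\le D\}$ gives a full support. Let $\mathrm{fill}_n(A)$ be the MA given by the least such $\lambda$. It satisfies $d(\mathrm{fill}_n(A),A)\le km/n$.

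**Theorem 1.** *$\mathrm{MA}_{\mathcal S}$ is identifiable in the limit with probability one. More precisely, there is a proper algorithm whose outputs $A_n$ have the following properties for every stochastic language $P$. The implied constants depend on $P$.*

1. *Almost surely, $\|P_{A_n}-P\|_1\to0$ and the number of states of $A_n$ tends to $\mathrm{rk}(P)$, whether finite or not.*
2. *If $r=\mathrm{rk}(P)$ is finite, then almost surely $A_n$ eventually has $r$ states and full support, its parameters converge to those of a minimal MA for $P$, and*
$$\|P_{A_n}-P\|_1=O\big(\sqrt{\log\log n/n}\big).$$
*Moreover, $\mathbb E\|P_{A_n}-P\|_1=O(n^{-1/2})$.*
3. *If $r$ is finite, then almost surely, for large $n$, the running time is at most $n^{r/2}$ times a polynomial in the size of $S_n$.*

**Proof.** Fix a standard enumeration of $\Sigma^*\times\Sigma^*$ by increasing total length. The algorithm is as follows.

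```
Input: a sample S_n
U ← (ε); V ← (ε)
while one of the first n pairs (u,v), appended to (U,V), gives
      a matrix H for P_n with |det H| > n^(-1/4) do
    append the first such pair
Â ← A[P_n]; ĉ ← c[P_n]; N ← ⌈√n⌉
for η = 1/N, 2/N, ..., 1 do
    A' ← fill_n(Â^(ĉ,η))
    if Test(A',N) accepts and
       |P_A'(w) − P_n(w)| ≤ n^(-1/4) for all w in S_n
    then return A'
return the prefix-tree PFA which computes P_n
```

The first loop halts because a repeated pair gives a zero determinant. It leaves $H$ invertible, so $\hat A$ is defined. All parameters are rational, and the algorithm is proper by Lemma 3.

*Convergence for every $P$.* If $P(w)>0$, then almost surely $w$ occurs in $S_n$ for large $n$. Whichever automaton is returned, we then have $|P_{A_n}(w)-P_n(w)|\le n^{-1/4}$. So $P_{A_n}\to P$ in $\ell_1$. A nonzero minor of $(P(uv))$ is eventually nonzero for $P_{A_n}$. Hence the lower limit of the number of states is at least $\mathrm{rk}(P)$. This proves item 1 when the rank is infinite.

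From now on, let $r=\mathrm{rk}(P)$ be finite. Suppose that $\xi_n\le n^{-1/3}$ and that $n$ exceeds a constant depending only on $P$.

*The basis.* Consider the ideal version of the first loop, which uses $P$ and appends the first pair, in the whole enumeration, that gives a nonzero determinant. If all the determinants bordering an invertible $k\times k$ submatrix vanish, then its Schur complement is zero and the whole matrix has rank $k$. By Lemma 1, the ideal loop therefore ends with a basis $(U,V)$ of $P$.

For large $n$, the pairs it selects are among the first $n$, and their determinants exceed $2n^{-1/4}$ in absolute value. Replacing $P$ by $P_n$ changes any determinant of order at most $r+1$ by at most
$$(r+1)\,(r+1)!\;\xi_n<n^{-1/4}.$$
So the actual loop makes the same choices and stops with the same $(U,V)$.

*The hypothesis.* Put $A=A[P]$, $c=c[P]$ and $\delta_n=\xi_n+1/N$. Matrix inversion is smooth near $H$, so $d(\hat A,A)$ and $\|\hat c-c\|$ are $O(\xi_n)$. Let $A'_\eta$ be the candidate built for $\eta$. There is a constant $C_1\ge1$ such that, for all $\eta$,
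$$d(A'_\eta,A^{c,\eta})\le C_1\delta_n,\qquad d(A^{c,\eta},A)\le C_1\eta .$$
Let $\eta_0$ be the least multiple of $1/N$ with $\kappa\eta_0\ge C_1\delta_n$. Then $\eta_0=O(\delta_n)$, so $\eta_0\le1$ for large $n$. By Proposition 1, $\mathrm{Test}(A'_{\eta_0},N)$ accepts.

Every candidate with $\eta\le\eta_0$ is within $O(\delta_n)$ of $A$. By Lemma 2, its $\ell_1$ error is $O(\delta_n)=O(n^{-1/3})$, so it passes the comparison with $P_n$. The algorithm therefore returns one of these candidates. It has $r$ states and full support, and
$$d(A_n,A)+\|P_{A_n}-P\|_1=O(\xi_n+1/N).\tag{III}$$

By (I), almost surely $\xi_n\le n^{-1/3}$ for all large $n$. So (I) and (III) give the almost sure claims of items 1 and 2. They also give the bound in expectation: $\mathbb E\xi_n=O(n^{-1/2})$, and the event $\xi_n>n^{-1/3}$ contributes at most $4\exp(-n^{1/3}/2)$.

*The running time.* At most $N$ tests are run, and each treats at most $(N+1)^{r-1}$ points. The remaining work is polynomial in the size of the sample. □

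**Remark.** The exponent of the running time can be made independent of the target. Let $k$ be the length of $U$. Take $N=\lfloor n^{1/k}\rfloor$, return the prefix tree if $N<2$, and omit the comparison with $P_n$. When $N\ge2$, we have $2^k\le n$ and $(N+1)^k\le n^2$, so the algorithm is polynomial on every input. The proof of (III) is unchanged. This variant identifies $\mathrm{MA}_{\mathcal S}$ with minimal numbers of states and error $O(\xi_n+n^{-1/r})$.

### 3.2 Strong identification

By (6, Corollary 1), no recursively enumerable subset of $\mathrm{MA}_{\mathcal S}[\mathbb Q]$ represents all the languages of $\mathrm{MA}_{\mathcal S}[\mathbb Q]$. So a proper algorithm cannot identify them all strongly. We show that enumerability is the only restriction. Identification by enumeration is classical (2), and the point here is that it can be combined with weak identification of the whole class.

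**Lemma 4.** *From a $k$-state member of $\mathrm{MA}_{\mathcal S}[\mathbb Q]$, one can compute an equivalent one with $k+1$ states and full support.*

**Proof.** Add an isolated state whose loops are chosen so that no $M_x$ is a scalar matrix. For invertible $T$, the MA $(\iota T^{-1},TM_xT^{-1},T\tau)$ is equivalent to the given one. Its parameters are rational functions of $T$.

None of these functions is identically zero. This is clear for the two vectors, since $\iota\ne0$ and $\tau\ne0$. For $M_x$, choose $y$ such that $y$ and $yM_x$ are independent. If rows $i\neq j$ of $T$ are $y$ and $yM_x-y$, then entries $(i,i)$ and $(i,j)$ of $TM_xT^{-1}$ equal 1. Hence some rational $T$ makes all parameters nonzero, and a search finds it. □

**Theorem 2.** *For $\mathcal C\subseteq\mathcal S_{\mathrm{MA}}(\Sigma)$, the following are equivalent.*

1. *Some proper algorithm strongly identifies every member of $\mathcal C$.*
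2. *Some recursively enumerable subset of $\mathrm{MA}_{\mathcal S}[\mathbb Q]$ contains an MA for every member of $\mathcal C$.*
3. *Some proper algorithm identifies every $P\in\mathcal S_{\mathrm{MA}}(\Sigma)$, eventually with $\mathrm{rk}(P)+1$ states and with almost sure $\ell_1$ error $O(\sqrt{\log\log n/n})$, and does so strongly when $P\in\mathcal C$.*

**Proof.** Item 3 implies item 1. Item 1 implies item 2, because the outputs of an algorithm can be enumerated.

Assume item 2. Let $B_1,B_2,\dots$ be the enumeration, with each $B_i$ minimized. For $n\ge3$, compute a rational $\sigma_n$ between $\sqrt{\log\log n/n}$ and twice this number. On input $S_n$, compute $(U,V)$ and $A_n$ as in Theorem 1. Say that $B$ *fits* if $(U,V)$ is a basis of $P_B$ and the entries of $H$ and of all $H_x$ for $P_B$ are within $\sigma_n$ of those for $P_n$.

This property is decidable. Let $M$ be the sum of the transition matrices of $B$. By Lemma 2 and the conjugacy of minimal MA, $M^j\to0$. Hence $P_B(w\Sigma^*)=\iota M_w(I-M)^{-1}\tau$.

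Select the first fitting $B_i$ produced within $n$ steps of the enumeration, or $A_n$ if there is none. Apply Lemma 4 and return the result. This algorithm is proper.

Let $P$ have rank $r$. Almost surely, $(U,V)$ is eventually a fixed basis of $P$, and the output eventually has $r+1$ states and full support. If $B$ fits, then $A[P_B]$ computes $P_B$ and is within $O(\sigma_n+\xi_n)$ of $A[P]$. Lemma 2 and Theorem 1 give the error bound.

Finally, let $P\in\mathcal C$, and let $i$ be the least index with $P_{B_i}=P$. Indicators have variance at most $1/4$, so by the law of the iterated logarithm, $B_i$ almost surely fits for all large $n$. If some $B_j$ with $j<i$ fitted infinitely often, it would have the same basis and the same matrices $H,H_x$ as $P$. Lemma 1 would then give $P_{B_j}=P$, a contradiction. So $B_i$ is selected for all large $n$. □

Enumerating the PFA with rational parameters gives one learner which is exact on all the targets identified exactly in (6), and which identifies every other member of $\mathcal S_{\mathrm{MA}}(\Sigma)$.

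## 4 Stochastic MA with a prescribed support are not always identifiable

For an NFA $G$, let $\mathcal R_G$ be the set of stochastic MA with support $G$. Identifying $\mathcal R_G$ only requires estimating the parameters of a known structure, but the hypotheses must keep this structure. We construct $G$ for which this is impossible.

Encoding polynomials by path counts is classical, and comparison of weighted automata up to a constant factor is known to be undecidable (17). The additional difficulty here is that the learner may change every nonzero weight. We use nonnegativity to force exact relations between the weights.

### 4.1 Construction of the support

Let $E\subseteq\{3,4,\dots\}$ be recursively enumerable and not recursive. By Matiyasevich's theorem (18), there is an integer polynomial $R$ such that $E$ is the set of first coordinates of the zeros $\nu\in\mathbb N^l$ of $R$. Put
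$$F(\theta,\nu)=2R(\nu)^2+(\theta-\nu_1)^2-1 .$$
Call a real $\theta>0$ *feasible* if $F(\theta,\nu)\ge0$ for all $\nu\in\mathbb N^l$. This holds exactly when $\theta$ is at distance at least 1 from $E$. Note that $F(1,\nu)>0$ for all $\nu$.

Write $F=F_+-F_-$, where $F_+$ and $F_-$ are sums of monomials with coefficient 1, repetitions being allowed. We build an MA depending on $\theta$ in three parts. Transitions have weight 1 unless stated otherwise.

*Evaluation.* Take letters $a_1,\dots,a_l,b$ and states $q_+,q_-$. For each monomial $\theta^h\nu_{i_1}\cdots\nu_{i_g}$ of $F_\pm$, take a separate automaton over $\{a_1,\dots,a_l\}$, with an entry and an exit, in which $a_1^{\nu_1}\cdots a_l^{\nu_l}$ labels exactly $\nu_{i_1}\cdots\nu_{i_g}$ paths from entry to exit. A product of $g$ two-state automata, each guessing one occurrence of a letter, has this property. For $g=0$, use one state with loops. Add a $b$-transition of weight $\theta^h$ from $q_\pm$ to the entry, and a $b$-transition from the exit to $q_\pm$.

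Each transition $f$ of this part has a weight of the form $\theta^{h(f)}$. Put $w_\nu=b\,a_1^{\nu_1}\cdots a_l^{\nu_l}\,b$. The paths from $q_\pm$ labelled $w_\nu$ all end in $q_\pm$, and their total weight is $F_\pm(\theta,\nu)$.

*Inspection.* Add a state $o$ with a loop of weight $1/\theta$ on a new letter $t$. For each state $q$ of the evaluation part, add transitions from $o$ to $q$ and from $q$ to $o$, on new letters $\mathrm{in}_q$ and $\mathrm{out}_q$. Add a state $z$ with a loop on every letter introduced so far.

Let $W$ be the finite set of words
$$\mathrm{in}_q\,\mathrm{out}_q\qquad\text{and}\qquad \mathrm{in}_q\,x\;\mathrm{out}_{q'}\,t^{h(f)},$$
where $q$ ranges over the states and $f=(q,x,q')$ over the transitions of the evaluation part. Each word of $W$ labels exactly one path from $o$. This path returns to $o$ and has weight 1.

Give each $p\in\{q_+,q_-,o,z\}$ terminal weight 1 and a loop on a new letter $g_p$. No other state built so far is terminal. Let $\Gamma$ be the current alphabet, and let $X_p\ge0$ be the function computed from $p$. Choose an integer $\Lambda$, depending on $\theta$, such that $X_p(w)<\Lambda^{|w|}$ for these four states and all $w\ne\varepsilon$.

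*Comparison.* Consider the following three triples, in which the $T_i$ are regular languages.

| $i$ | $p_i$ | $p'_i$ | $T_i$ |
|---|---|---|---|
| 1 | $o$ | $z$ | $W^*\cup\{g_o\}$ |
| 2 | $z$ | $o$ | $W^*\cup\{g_z\}$ |
| 3 | $q_+$ | $q_-$ | $\{w_\nu:\nu\in\mathbb N^l\}^*\cup\{g_{q_+}\}$ |

For each $i$, add a deterministic automaton for $\Gamma^*\setminus T_i$, with weight $\Lambda$ on its transitions and terminal weight 1 on its accepting states.

Finally, add a nonterminal state $s$. It is the only initial state and has initial weight 1. On $g_p$, it goes to $p$. On a new letter $s_i$, it goes to $p_i$, to the start of the $i$th deterministic automaton, and with weight $-1$ to $p'_i$.

Let $G$ be the support of this MA. It depends neither on $\theta$ nor on $\Lambda$. The function $\Phi_\theta$ which the MA computes is given, for $w\in\Gamma^*$, by
$$\Phi_\theta(g_pw)=X_p(w),\qquad\Phi_\theta(s_iw)=X_{p_i}(w)-X_{p'_i}(w)+\Lambda^{|w|}\mathbf 1_{w\notin T_i},$$
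and it vanishes on all other words.

**Lemma 5.** *If $\theta$ is feasible, then $\Phi_\theta\ge0$, and $\Phi_\theta(u)>0$ implies $\Phi_1(u)>0$.*

**Proof.** The value $X_p(w)$ is nonnegative, and whether it vanishes does not depend on $\theta$. For $w\notin T_i$, the choice of $\Lambda$ gives $\Phi_\theta(s_iw)>0$. For every $\theta$, $\Phi_\theta(s_iw)$ equals 1 when $w=g_{p_i}$. It equals 0 when $w=\varepsilon$, and when $i\le2$ and $w\in W^*$.

In the remaining case, $i=3$ and $w$ is a nonempty product of words $w_\nu$. The value is then $\prod F_+(\theta,\nu)-\prod F_-(\theta,\nu)$. It is nonnegative for feasible $\theta$, and positive for $\theta=1$. □

For feasible $\theta$, multiply all transition weights by a positive constant small enough to make the series summable. Then rescale the initial weight so that the sum is 1. This gives a member of $\mathcal R_G$, whose language we denote by $P_\theta$.

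### 4.2 Nonnegativity forces feasibility

Let $B=(\iota,(M_x),\tau)$ be any member of $\mathcal R_G$. Write $[w]_p=M_w(p,p)$, and put
$$\theta_B=\frac{[t]_z}{[t]_o},\qquad\alpha_i=\iota(s)M_{s_i}(s,p_i)\tau(p_i),\qquad\beta_i=-\iota(s)M_{s_i}(s,p'_i)\tau(p'_i).$$
Since the support of $B$ is $G$, we have
$$P_B(s_iw)=\alpha_i[w]_{p_i}-\beta_i[w]_{p'_i}\qquad(w\in T_i).\tag{IV}$$
For $p\in\{q_+,q_-,o,z\}$, the probability $P_B(g_p)$ is a product of nonzero weights, so it is positive. If every path from $p$ labelled $w$ ends in $p$, then
$$[w]_p=P_B(g_pw)/P_B(g_p)\ge0.\tag{V}$$

**Proposition 2.** *If $B\in\mathcal R_G$ and $\beta_1,\beta_2,\beta_3>0$, then $\theta_B$ is feasible.*

**Proof.** The loops at $z$, the number $[t]_o$ and the numbers $[v]_o$ for $v\in W$ are nonzero. By (V) they are positive, so $\theta_B>0$. Taking $w=\varepsilon$ in (IV) gives $\alpha_i\ge\beta_i>0$.

Let $v\in W$. Applying (IV) to $v^j$ gives, for all $j$,
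$$\alpha_1[v]_o^{\,j}\ge\beta_1[v]_z^{\,j},\qquad\alpha_2[v]_z^{\,j}\ge\beta_2[v]_o^{\,j}.$$
Taking $j$th roots and letting $j\to\infty$ yields $[v]_o=[v]_z$.

For a transition whose letter $x$ labels a loop at $z$, define its *relative weight* as its weight divided by $[x]_z$. The path from $o$ labelled by any $v\in W$ has relative weight 1, and the $t$-loop at $o$ has relative weight $1/\theta_B$.

Let $\gamma(q)$ be the relative weight of the transition from $o$ to $q$. The words of the first kind in $W$ show that the transition from $q$ to $o$ has relative weight $1/\gamma(q)$. Those of the second kind show that a transition $f=(q,x,q')$ of the evaluation part has relative weight
$$\theta_B^{\,h(f)}\,\gamma(q')/\gamma(q).$$
The factors $\gamma$ cancel along closed paths. Hence $[w_\nu]_{q_\pm}=F_\pm(\theta_B,\nu)\,[w_\nu]_z$.

Applying (IV) to $w_\nu^{\,j}$ now gives $\alpha_3F_+(\theta_B,\nu)^j\ge\beta_3F_-(\theta_B,\nu)^j$ for all $j$. Therefore $F_+(\theta_B,\nu)\ge F_-(\theta_B,\nu)$ for every $\nu$. □

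**Theorem 3.** *$\mathcal R_G$ is not identifiable in the limit with probability one, even if hypotheses may have computable real parameters.*

**Proof.** Suppose that an algorithm identifies $\mathcal R_G$. Call a finite sample *admissible* if $\Phi_1$ is positive on all its words. This property is decidable. An admissible sample has positive probability under the target $P_\theta$ with $\theta=1$, so the algorithm must map it to a member of $\mathcal R_G$.

Given an integer $j\ge1$, search through the outputs $B$ on all admissible samples for one satisfying
$$\beta_1,\beta_2,\beta_3>0\qquad\text{and}\qquad|\theta_B-j|<1 .$$
These strict inequalities are semidecidable, so the search can be dovetailed. If it succeeds, Proposition 2 shows that $j\notin E$.

Conversely, let $j\notin E$. Then $\theta=j$ is feasible. By Lemma 5, samples from $P_\theta$ are almost surely admissible. So some sequence of outputs $B$ on admissible samples satisfies $P_B\to P_\theta$. By (IV) and (V),
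$$\theta_B=\frac{P_B(g_zt)\,P_B(g_o)}{P_B(g_z)\,P_B(g_ot)},\qquad\beta_i=\frac{P_B(s_ig_{p_i})\,P_B(g_{p_i})}{P_B(g_{p_i}g_{p_i})}-P_B(s_i).$$
For $P_\theta$, the denominators are nonzero, the first expression equals $j$, and the second is positive for each $i$. By continuity, the search succeeds.

The complement of $E$ is thus recursively enumerable, which contradicts the choice of $E$. □

## 5 Conclusion

Identification in the limit extends from PFA to all stochastic MA, with stochastic hypotheses at every step, a minimal number of states and the parametric rate of convergence. The undecidability of stochasticity still has two effects. It confines proper exact identification to enumerable subclasses, and it can prevent identification when the support is prescribed.

Our learner attains the parametric rate in a time whose exponent grows with the rank, while its polynomial variant converges more slowly. We do not know whether a proper learner can have both the parametric rate and a fixed exponent.
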